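# A SHORT PROOF OF UNIFORM CONSISTENCY FOR KERNEL M-SMOOTHERS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the two uniform consistency theorems of Härdle and Luckhaus (1984). They concern independent observations with stochastic or fixed design on $[0,1]$, a monotone score function, and a nonnegative, continuously differentiable kernel of compact support. One moment inequality covers both designs and both bounded and unbounded scores. Two of the original hypotheses are dropped and the remaining bandwidth conditions are relaxed.

*Key words and phrases.* Nonparametric regression, M-smoother, uniform rates, Sobolev inequality.

## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations with design points in $I=[0,1]$. In the *stochastic design model* the pairs are identically distributed and $X_i$ has density $f_X$. In the *fixed design model* $X_i=x_i$, where $0=x_0\le x_1\le\dots\le x_n=1$. In both models the law of the response at a design point $x$ depends on $x$ alone, and $E_x$ denotes expectation under this law.

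A monotone score function $\psi$, which we may take to be nondecreasing, defines the regression curve $m$ through

$$E_x\psi(Y-m(x))=0. \tag{1.1}$$

Given weights $\alpha_i(t)\ge0$, the estimate $m_n(t)$ is any root of

$$\theta\longmapsto\sum_{i=1}^n\alpha_i(t)\psi(Y_i-\theta). \tag{1.2}$$

To accommodate discontinuous $\psi$, we admit more generally any point such that (1.2) is $\ge0$ to its left and $\le0$ to its right. We study

$$D_n=\sup_{t\in I}|m_n(t)-m(t)|,$$

setting $D_n=\infty$ if for some $t$ no such point exists. Uniform consistency with rate $r=r_n\to0$ means that

$$D_n=O_p(r_n). \tag{UC}$$

In the examples, $K$ is a kernel and $h=h_n\to0$ is a bandwidth.

EXAMPLE 1. For stochastic design let

$$\alpha_i(t)=(nh)^{-1}K((t-X_i)/h). \tag{1.3}$$

With $\psi(u)=u$ this gives the estimator of Nadaraya (1964) and Watson (1964), for which Mack and Silverman (1982) found uniform rates.

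EXAMPLE 2. For fixed design choose $s_0=0$, $s_n=1$ and $s_{i-1}\le x_i\le s_i$. The weights of Gasser and Müller (1979) are

$$\alpha_i(t)=h^{-1}\int_{s_{i-1}}^{s_i}K((t-u)/h)\,du. \tag{1.4}$$

EXAMPLE 3. A bounded score, such as that of Huber (1964), makes either smoother robust. The score $\psi(u)=\frac12-1\{u\le0\}$ gives the local median. Stone (1982) asked about optimal rates for the conditional median; see Truong (1989) for an answer.

Härdle and Luckhaus (1984), hereafter HL, established (UC) for all of these examples. Their proof estimates (1.2) on a mesh, bounds its oscillation between mesh points, and excludes a set of unfavourable designs. Bounded and unbounded scores need different inequalities and different meshes. Härdle, Janssen and Serfling (1988) later obtained strong uniform rates for general conditional functionals, including M-smoothers. Other approaches to kernel averages use empirical process theory (Einmahl and Mason, 2005), or truncation and exponential inequalities (Hansen, 2008; Matsuoka and Torrent, 2026). Recent bounds through shatter coefficients apply to bounded functions (Portier, 2026) or to sub-Gaussian noise (Bettinger, Portier and Saumard, 2026).

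The proof below has two steps. First, monotonicity bounds (1.2) by a linear smoother of variables that do not depend on $t$. Second, the fundamental theorem of calculus bounds the $k$th moment of the supremum of the centred smoother by moments at single points. A bounded score is simply the case $k=\log n$. We need no mesh or covering, no truncation, no exponential inequality and no exceptional set of designs.

The ingredients are known. Locating an M-estimate by the sign of its estimating function goes back to Huber (1964) and is also the starting point of HL. They replace $m(t)$ by $m(X_i)$ under an expectation; we do so pathwise, a device we recall from the work on local medians of Truong (1989) and Truong and Stone (1992). The calculus inequality (3.3) is the one-dimensional Sobolev inequality, in a form familiar from Gallagher (1967). Its quadratic case is used for smoothing splines by Eggermont and LaRiccia (2009). Moments of logarithmic order are a standard substitute for tail bounds. Our contribution is the combination, which proves all cases of the HL theorems at once.

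## 2. Results.

We keep the assumptions of HL and their numbering.

(A1) $K\ge0$ is continuously differentiable on $\mathbb R$, vanishes outside $[-A,A]$, and $\int_{-A}^0K=\int_0^AK=\frac12$.

(A2) $\psi$ is nondecreasing, and (1.1) holds for $x\in I$.

(A3) For some $c_0,c_1>0$, $\;|E_x\psi(Y-m(x)+s)|\ge c_0|s|$ whenever $x\in I$ and $|s|\le c_1$.

(A4,k) For a given real $k\ge2$, $\;\sup_{x\in I}E_x|\psi(Y-m(x)\pm c_1)|^k<\infty$.

(A4,∞) $|\psi|\le B_\psi<\infty$.

(A5) $0<a\le f_X\le b<\infty$ on $I$.

The last assumption concerns stochastic design only. Write

$$\omega_m(\eta)=\sup\{|m(x)-m(x')|:x\in I,\ |x-x'|<\eta\}$$

for the modulus of continuity of $m$, and put

$$\rho_n=\begin{cases}(nh^{1+2/k})^{-1/2}&\text{under (A4,k)},\\[2pt] (\log n/(nh))^{1/2}&\text{under (A4,}\infty).\end{cases}$$

THEOREM 1. *In the stochastic design model with weights* (1.3), *assume* (A1)–(A3), (A5), *and either* (A4,k) *or* (A4,∞). *If $\rho_n\to0$, then*

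$$D_n\le\omega_m(2Ah)+O_p(\rho_n). \tag{2.1}$$

*In particular,* (UC) *holds for every rate $r\to0$ such that $\omega_m(2Ah)<r$ and $\rho_n=O(r)$.*

REMARK. Under the same assumptions one may instead use the weights (1.4), formed from the ordered design points with $s_i$ depending on the design only. Then (2.1) holds with $\rho_n\sqrt{\log n}$ in place of $\rho_n$, provided this quantity tends to zero.

THEOREM 2. *In the fixed design model with weights* (1.4), *let $\max_i(x_i-x_{i-1})=O(n^{-1})$. Assume* (A1)–(A3) *and either* (A4,k) *or* (A4,∞). *If $\rho_n\to0$, the conclusions of Theorem* 1 *hold.*

These statements contain Theorems 1 and 2 of HL. Those theorems assume $\omega_m(2Ah)<r$ and one of the following:

1. (A4,k) and $nh^{1+2/(k-1)}r^{2+2/(k-1)}\to\infty$;
2. (A4,k), $nh^{1+2/(k-1)}r^2\to\infty$, and a further hypothesis (A6), namely a linear upper bound for the expectation in (A3);
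3. (A4,∞) and $nhr^2/\log n\ge\xi$ for a suitable constant $\xi$.

For stochastic design HL also require $nh^2/\log n\ge d>0$. Since eventually $h,r\le1$, each of the three conditions implies $\rho_n=O(r)$. Thus (A6) and the condition on $nh^2$ can be dropped, $2/(k-1)$ can be replaced by $2/k$, and any $\xi>0$ will do. In the same way, our Remark contains the one that HL state after their Theorem 1.

For bounded $\psi$, Lipschitz $m$ and $h\asymp(\log n/n)^{1/3}$, (2.1) gives Stone's rate $(\log n/n)^{1/3}$. We do not claim that the rate under (A4,k) is optimal. For $\psi(u)=u$ and $k>2$, truncation gives sharper rates under suitable conditions (Mack and Silverman, 1982; Hansen, 2008).

## 3. Proofs.

Write $\omega=\omega_m(2Ah)$ and $\|\cdot\|_p$ for the $L^p$ norm. Probabilities involving $D_n$ may be read as outer probabilities. Fix $n$, $h\le1$, $k\ge2$ and $0<\delta\le c_1$, and let $M$ satisfy

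$$E_x|\psi(Y-m(x)+s)|^k\le M^k\qquad(x\in I,\ |s|\le c_1).$$

Under (A4,k) a finite $M$ exists because $\psi$ is monotone. Under (A4,∞) we take $M=B_\psi$, whatever the value of $k$.

In both models $\alpha_i(t)$ is a function of $(t,X_i)$, continuously differentiable in $t$, and $\alpha_i,\alpha_i'$ are bounded. Put

$$Q(t)=\sum_i\big[\alpha_i(t)^2+h^2\alpha_i'(t)^2\big].$$

Suppose that there are $\mu,\sigma>0$ such that, for all $t\in I$,

$$\alpha_i(t)=0\ \text{ if }|X_i-t|\ge2Ah,\qquad\sum_iE\alpha_i(t)\ge\mu,\qquad\|Q(t)\|_{k/2}\le\sigma^2. \tag{W}$$

We show that then

$$P\{D_n>\omega+\delta\}\le\frac1h\left(\frac{6M\sigma\sqrt k}{c_0\mu\delta}\right)^k. \tag{3.1}$$

*Step 1: a linear majorant.* Let

$$Z_i=\psi(Y_i-m(X_i)-\delta),\qquad G(t)=\sum_i\alpha_i(t)Z_i.$$

If $\alpha_i(t)>0$, then $m(X_i)\le m(t)+\omega$. Since $\psi$ is nondecreasing,

$$\sum_i\alpha_i(t)\psi\big(Y_i-m(t)-\omega-\delta\big)\le G(t).$$

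Hence $G(t)<0$ forces $m_n(t)\le m(t)+\omega+\delta$. By (A2) and (A3), $E(Z_i\mid X_i)\le-c_0\delta$, so $EG(t)\le-c_0\mu\delta$. With $S=G-EG$ we obtain

$$P\{\sup_IG\ge0\}\le P\{\sup_I|S|\ge c_0\mu\delta\}. \tag{3.2}$$

*Step 2: the supremum.* By dominated convergence, $S$ is continuously differentiable and

$$S'(t)=\sum_i\big[\alpha_i'(t)Z_i-E(\alpha_i'(t)Z_i)\big].$$

For $t,u\in I$ the fundamental theorem of calculus gives $|S(t)|^k\le|S(u)|^k+k\int_0^1|S|^{k-1}|S'|$. Integrating over $u$, we find

$$\sup_I|S|^k\le\int_0^1\big(|S|^k+k|S|^{k-1}|S'|\big). \tag{3.3}$$

Let $\tau=2M\sigma\sqrt k$. Lemma 1 of the Appendix, applied with $w_i=\alpha_i(t)$ and with $w_i=h\alpha_i'(t)$, shows that $\|S(t)\|_k\le\tau$ and $\|S'(t)\|_k\le\tau/h$. By Fubini's theorem and Hölder's inequality,

$$E\sup_I|S|^k\le\tau^k+k\tau^{k-1}\,\tau/h\le(k+1)\tau^k/h.$$

By Markov's inequality, (3.2) is therefore at most $(k+1)h^{-1}(\tau/(c_0\mu\delta))^k$.

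The same argument with $-\delta,-\omega$ in place of $\delta,\omega$ and the inequalities reversed gives the lower bound for $m_n$. Outside the two events so estimated, (1.2) takes both signs for every $t$, so $m_n$ exists and $D_n\le\omega+\delta$. Since $2(k+1)\le3^k$, this proves (3.1).

*Choice of $\delta$ and $k$.* We check below that, for large $n$ and $2\le k\le nh$, (W) holds with $\sigma^2=C/(nh)$ and with $\mu,C$ independent of $n$ and $k$. Put $\Lambda=6M\sqrt C/(c_0\mu)$ and take $\delta=L\rho_n$ for a constant $L$. Use the given $k$ under (A4,k), and $k=\log n$ under (A4,∞). Because $\rho_n\to0$, we have $\delta\le c_1$ and $2\le k\le nh$ for large $n$. Then (3.1) reads

$$P\{D_n>\omega+L\rho_n\}\le\begin{cases}(\Lambda\sqrt k/L)^k&\text{under (A4,k)},\\[2pt] h^{-1}(\Lambda/L)^{\log n}&\text{under (A4,}\infty).\end{cases} \tag{3.4}$$

The first bound tends to zero as $L\to\infty$. Since $h^{-1}\le n$, the second is at most $n^{-2}$ once $L\ge e^3\Lambda$. In either case (2.1) follows.

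It remains to check (W). For $Ah\le\frac12$ and $t\in I$, one of the intervals $[t-Ah,t]$ and $[t,t+Ah]$ lies in $I$. Thus (A1) gives

$$h^{-1}\int_0^1K((t-u)/h)\,du\ge\tfrac12. \tag{3.5}$$

PROOF OF THEOREM 1. The weights (1.3) and their derivatives vanish if $|X_i-t|\ge Ah$. By (A5) and (3.5) we may take $\mu=a/2$. Let $\kappa=\sup(K^2+K'^2)$ and $N=\#\{i:|X_i-t|<Ah\}$. Then $Q(t)\le\kappa N/(nh)^2$, and $N$ is binomial with mean at most $2Abnh$. For $k\le nh$, Lemma 2 yields

$$\|Q(t)\|_{k/2}\le\frac{\kappa(2Abnh+k)}{(nh)^2}\le\frac{\kappa(2Ab+1)}{nh}.\qquad\square$$

PROOF OF THEOREM 2. Let $\Delta=\max_i(s_i-s_{i-1})$. This is at most twice the largest gap of the design, so $\Delta=O(n^{-1})$. As $nh\to\infty$, eventually $\Delta\le Ah$. Then $\alpha_i(t)>0$ implies $|x_i-t|<Ah+\Delta\le2Ah$. By (3.5) we may take $\mu=\frac12$. The Cauchy–Schwarz inequality on each $[s_{i-1},s_i]$ gives

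$$Q(t)\le\frac{\Delta}{h^2}\int_0^1(K^2+K'^2)\Big(\frac{t-u}h\Big)\,du\le\frac\Delta h\int(K^2+K'^2)=O\Big(\frac1{nh}\Big).\qquad\square$$

PROOF OF THE REMARK. Divide $I$ into $q=\lfloor an/(2\log n)\rfloor$ equal cells. The probability that some cell contains no design point is at most $qe^{-an/q}\le qn^{-2}\to0$. Otherwise $\Delta\le4/q$, which is $o(h)$ because $\log n/(nh)\le\rho_n^2\log n\to0$. Conditionally on such a design, the preceding proof gives (W) with $\mu=\frac12$ and $\sigma^2=O(\log n/(nh))$. Now take $\delta=L\rho_n\sqrt{\log n}$ in (3.1). $\square$

Neither of our two conventions, that $r\to0$ and that the design lies in $I$, is essential. If $r$ is merely bounded, the HL statements follow from (3.1) with $\delta=\min(r,c_1)$ and $\xi$ large.

If in Theorem 1 the $X_i$ can fall outside $I$, then points just outside $I$ receive weight. In that case (A2), (A4,k) when it is used, and $f_X\le b$ are to be assumed on a neighbourhood of $I$. For small $h$ observations beyond that neighbourhood have zero weight, and we set their $Z_i$ to zero. Monotonicity gives $E(Z_i\mid X_i)\le-c_0\delta\,1\{X_i\in I\}$. Since (3.5) integrates over $I$ only, the rest of the proof is unchanged.

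## APPENDIX

We prove the two classical moment bounds used above. The first is a form of the inequality of Marcinkiewicz and Zygmund (1937). In both, $k\ge2$ is real and $p=\lceil k/2\rceil\le k$.

LEMMA 1. *Let the pairs $(X_i,Z_i)$ be independent with $E(|Z_i|^k\mid X_i)\le M^k$, and let $w_i$ be a bounded function of $X_i$. Then*

$$\Big\|\sum_i\big(w_iZ_i-E(w_iZ_i)\big)\Big\|_k\le2M\sqrt k\,\Big\|\sum_iw_i^2\Big\|_{k/2}^{1/2}.$$

PROOF. Let $\varepsilon_i$ be independent random signs, independent of the data. For real $a_i$, expand $E(\sum\varepsilon_ia_i)^{2p}$. Only even powers survive, so replacing the signs by standard normal variables cannot decrease it. Hence

$$E\Big(\sum\varepsilon_ia_i\Big)^{2p}\le1\cdot3\cdots(2p-1)\Big(\sum a_i^2\Big)^p\le\Big(p\sum a_i^2\Big)^p.$$

This gives Khintchine's inequality $\|\sum\varepsilon_ia_i\|_k\le(k\sum a_i^2)^{1/2}$.

Put $V_i=w_iZ_i$ and let $(V_i^*)$ be an independent copy of $(V_i)$. By Jensen's inequality, symmetry and Khintchine's inequality,

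$$\Big\|\sum(V_i-EV_i)\Big\|_k\le\Big\|\sum\varepsilon_i(V_i-V_i^*)\Big\|_k\le2\Big\|\sum\varepsilon_iV_i\Big\|_k\le2\sqrt k\,\Big\|\sum V_i^2\Big\|_{k/2}^{1/2}.$$

Conditionally on $X_1,\dots,X_n$, Minkowski's inequality bounds the $L^{k/2}$ norm of $\sum w_i^2Z_i^2$ by $M^2\sum w_i^2$. Taking the $L^{k/2}$ norm over the design completes the proof. $\square$

LEMMA 2. *If $N$ is binomial with mean $\nu$, then $\|N\|_{k/2}\le\nu+k$.*

PROOF. Write $N$ as a sum of $n$ independent indicators with mean $\nu/n$. Then

$$EN^p=\sum_{i_1,\dots,i_p}(\nu/n)^{\#\{i_1,\dots,i_p\}}.$$

The last index either repeats an earlier one or is new, so summing over it contributes a factor of at most $p+\nu$. The same holds for each remaining index in turn. Thus $\|N\|_{k/2}\le\|N\|_p\le\nu+p\le\nu+k$. $\square$
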